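# Fast Ordering from a Random Start in Kac and High-Dimensional Ising Models without Detailed Balance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the irreversible single-spin-flip dynamics of Sakai and Hukushima, with the switching rate of Turitsyn, Chertkov and Vucelja, started from uniformly random spins on a torus of $N=L^d$ sites. We prove that the auxiliary spin can lock in one direction and drive the whole system into a single phase. For the nearest-neighbor ferromagnet in $d\ge2$, we find the exact temperature below which this locking occurs at the start of the run. For a Kac ferromagnet with triangular couplings of range $R$, where $\log N\ll R^d\ll N$, the dynamics reaches equilibrium in total variation in $O(\log N)$ sweeps. This holds at every temperature below the mean-field critical point and for every nonzero strength of irreversibility, whereas Glauber dynamics needs at least of order $L/R$ sweeps. For the nearest-neighbor model in sufficiently high dimension, with maximal irreversibility and inverse temperature at least $\log N$, a ground state is reached after $\frac12\log N+O(1)$ sweeps.

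**Keywords:** Markov chain Monte Carlo, Ising model, skew detailed balance condition, phase ordering

## 1. Introduction

Markov chain Monte Carlo methods for spin systems are usually built on the detailed balance condition (DBC), although only global balance is needed. Turitsyn, Chertkov and Vucelja (TCV) replaced DBC by a skew detailed balance condition (SDBC), in which one auxiliary spin sets the preferred direction of the flips [1]. On the complete graph this reduces critical slowing down [1, 2]. Its scaling limit there is known [3], and its large deviations have been studied [4]. For the critical square lattice, no comparable gain has been found [2, 5].

Sakai and Hukushima applied SDBC to the Ising chain and compared three rates for switching the auxiliary spin [6]. They solved the magnetization dynamics exactly for one rate and approximately for another. For the first rate they also showed that, in any dimension, the equation for the magnetization changes only by a time constant. The TCV rate was the fastest in their simulations, but they obtained no analytic description of it. They asked for the mechanism by which it changes the dynamics.

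One part of the cost of a simulation is the time needed to reach equilibrium from the initial state. If the initial spins are independent and unbiased and the temperature is low, Glauber dynamics forms domains of both signs, which then grow slowly [7]. At zero temperature in $d\ge3$, simulations indicate that it typically never finds a ground state [8]. The rigorous results on fast ordering on lattices assume that the symmetry is already broken, by an initial bias [9–11] or by a start in a ground state [12]. For a different system and algorithm, Tartero, Shiratani and Krauth found that irreversibility increases the exponent of domain growth [13].

We show that the Sakai–Hukushima dynamics with the TCV rate can avoid domain growth altogether. Its auxiliary spin amplifies the first small fluctuation of the magnetization drift and then stops switching. It then acts as a uniform field, although the stationary distribution has no field. We prove three results from the random start.

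1. For the nearest-neighbor model, an explicit temperature separates linear initial growth of the magnetization from at most quadratic growth (Theorem 3). This is a short-time result. The locking occurs for $d\ge2$ but not in the chain studied in [6].
2. For a Kac model with $\log N\ll R^d\ll N$, below the mean-field critical temperature, equilibrium is reached in $O(\log N)$ sweeps (Theorem 4). For $R\approx(\log L)^2$, Glauber dynamics needs at least of order $L/(\log L)^2$ sweeps, so a power of the system size is replaced by a logarithm.
3. For the nearest-neighbor model with large fixed $d$, maximal irreversibility and $\beta\ge\log N$, a ground state is reached in $\frac12\log N+O(1)$ sweeps (Theorem 9).

Section 2 defines the models and gives the lower bound under DBC. Section 3 introduces the irreversible dynamics and the locking mechanism. The Kac model is treated in §4 and the high-dimensional model in §5. Section 6 discusses the results and their limits.

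## 2. Reversible Glauber Dynamics

### 2.1 Models

Spins $\sigma_j=\pm1$ occupy the torus $(\mathbb Z/L\mathbb Z)^d$, and $N=L^d$. The equilibrium distribution is $\pi\propto e^{-\beta\mathcal H}$, where $\mathcal H=-\sum_{i<j}J_{ij}\sigma_i\sigma_j$. We write

$$
E_j=\sum_{i\ne j}J_{ij}\sigma_i,\qquad \mu_j=\tanh\beta E_j,\qquad m=\frac1N\sum_j\sigma_j .
$$

In the *nearest-neighbor model*, $J_{ij}=1$ for adjacent sites and $J_{ij}=0$ otherwise, and we set $R=1$. We allow $\beta=\infty$, with $\mu_j=\operatorname{sgn}E_j$ and $\operatorname{sgn}0=0$.

In the *Kac model* of range $R\le L/2$, put $z=R^d$. Let $Q_{kj}=1/z$ for $j\in k+\{0,\dots,R-1\}^d$, and $Q_{kj}=0$ otherwise. The couplings are

$$
J_{ij}=\sum_kQ_{ki}Q_{kj}=\frac1z\prod_{l=1}^d\Big(1-\frac{|i_l-j_l|}{R}\Big)_+ . \tag{2.1}
$$

The matrix $Q$ is doubly stochastic. In terms of the block magnetizations $b_k=\sum_jQ_{kj}\sigma_j$,

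$$
\mathcal H=-\frac12\sum_kb_k^2+\text{const},\qquad E_j=\sum_kQ_{kj}b_k-\frac{\sigma_j}{z}. \tag{2.2}
$$

The *random start* is the uniform distribution of the initial state. Positive constants $c,C$ may depend on the fixed parameters and on a fixed time horizon, but not on $L$ or $R$. Random error terms are understood in probability, and "with high probability" means with probability tending to one.

### 2.2 Time evolution of the magnetization density

Let $F_j$ flip spin $j$, and put $\nabla_j\phi=\phi\circ F_j-\phi$. Glauber dynamics flips spin $j$ at rate $w_j(\sigma)=\frac12(1-\sigma_j\mu_j)$. A unit of time is called a sweep. The following is a standard consequence of the finite speed of propagation.

**Proposition 1.** *Consider the Kac model at fixed $\beta$, or the nearest-neighbor model at arbitrary $\beta=\beta_N$. If $L/R\to\infty$ and $t=o(L/R)$, then Glauber dynamics from the random start satisfies $\mathbb E\,m(t)^2\to0$.*

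*Proof.* Let $A=\beta J$ in the Kac model and $A=J$ in the nearest-neighbor model. Then $|\nabla_i\mu_j|\le2A_{ij}$, and the row sums of $A$ are at most a constant $\Gamma$.

Under the usual coupling of two copies, the vector $p$ of disagreement probabilities satisfies $\dot p\le Ap$. Hence the semigroup obeys $|\nabla_kP_t\sigma_j|\le2(e^{tA})_{jk}$. We have

$$
\mathbb E\,\sigma_i(t)\sigma_j(t)=\mathbb E\,[(P_t\sigma_i)(P_t\sigma_j)](\sigma(0))+\int_0^t\mathbb E\sum_k\big[w_k\,\nabla_kP_u\sigma_i\,\nabla_kP_u\sigma_j\big](\sigma(t-u))\,du .
$$

Under the uniform distribution, $P_t\sigma_j$ has mean zero and $|\mathrm{Cov}(\phi,\psi)|\le\frac14\sum_k\|\nabla_k\phi\|_\infty\|\nabla_k\psi\|_\infty$. Thus, for sites at distance at least $nR$,

$$
|\mathbb E\,\sigma_i(t)\sigma_j(t)|\le(1+4t)(e^{2tA})_{ij}\le(1+4t)\sum_{l\ge n}\frac{(2\Gamma t)^l}{l!}.
$$

Choose $n$ with $1+t\ll n\ll L/R$. The right side tends to zero, and it applies to all but a vanishing fraction of the pairs. ∎

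## 3. Irreversible Glauber Dynamics

### 3.1 Skew detailed balance condition

The state is now $(\sigma,\varepsilon)$ with $\varepsilon=\pm1$. Fix $\delta\in(0,1]$. As in [6], spin $j$ flips at rate

$$
w_j(\sigma,\varepsilon)=\tfrac12(1-\sigma_j\mu_j)(1-\delta\varepsilon\sigma_j). \tag{3.1}
$$

These rates satisfy SDBC, namely $\pi(\sigma)w_j(\sigma,\varepsilon)=\pi(F_j\sigma)w_j(F_j\sigma,-\varepsilon)$. The auxiliary spin switches at the TCV rate

$$
\lambda(\sigma,\varepsilon)=\Big(\sum_j[w_j(\sigma,-\varepsilon)-w_j(\sigma,\varepsilon)]\Big)_+=\delta N(-\varepsilon v)_+,\qquad v=\frac1N\sum_j(\mu_j-\sigma_j). \tag{3.2}
$$

Then $\Pi(\sigma,\varepsilon)=\pi(\sigma)/2$ is stationary [1, 6]. Both the dynamics and the random start are invariant under $(\sigma,\varepsilon)\to(-\sigma,-\varepsilon)$. At $\delta=0$ the spins follow Glauber dynamics.

Write $\mathcal L_\varepsilon=\sum_jw_j(\sigma,\varepsilon)\nabla_j$ for the spin part of the generator. From (3.1),

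$$
\mathcal L_\varepsilon\sigma_j=(1-\delta\varepsilon\sigma_j)\mu_j-\sigma_j+\delta\varepsilon . \tag{3.3}
$$

In particular, $v$ is the drift of $m$ under DBC.

### 3.2 Locking of the auxiliary spin

Put $Y=\varepsilon v$, $Y_-=(-Y)_+$ and $a=\varepsilon\mathcal L_\varepsilon v$. The following lemma underlies all three theorems.

**Lemma 2.** *The spin $\varepsilon$ does not switch while $Y\ge0$. From any initial state, there is a martingale $\mathcal M$ such that*

$$
Y(t)\ge Y(0)+\int_0^ta\,du+\mathcal M(t),\qquad \mathbb E\sup_{u\le t}\mathcal M(u)^2\le\frac{Ct}{N}, \tag{3.4}
$$

*and*

$$
\mathbb E\int_0^tY_-^2\,du\le\frac{C(1+t)}{N}. \tag{3.5}
$$

*Proof.* A switch occurs at rate $\delta NY_-$ and increases $Y$ by $2Y_-$. Spin flips have total rate at most $2N$, and each changes $v$ by at most $C/N$. Their contribution to $Y$ is therefore $\int_0^t a\,du+\mathcal M(t)$, where $|a|\le C$ and $\mathcal M$ has predictable quadratic variation at most $Ct/N$.

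Dropping the contribution of the switches and using Doob's inequality gives (3.4). The expected contribution of the switches is $2\delta N\,\mathbb E\int_0^t Y_-^2\,du$. Since $|Y|\le2$, it is at most $4+Ct$, which gives (3.5). ∎

Thus a positive value of $a$ stops the switching. By (3.5), $\varepsilon$ also equals the sign of $v$ at almost all times at which $v$ is of order one.

### 3.3 Onset of symmetry breaking

Let $S$ be a sum of $2d$ independent fair signs, and define

$$
\kappa=\mathbb E\,[S\tanh\beta S]. \tag{3.6}
$$

**Theorem 3.** *Consider the nearest-neighbor model from the random start, with fixed $d\ge1$, $\beta\in(0,\infty]$ and $\delta\in(0,1]$. Suppose $\kappa\ne1$. There are $t_0,C>0$ such that, for each $t\in(0,t_0]$, the following holds with high probability as $L\to\infty$.*

*(i) If $\kappa>1$, then $\varepsilon$ is constant on $[N^{-1/3},t_0]$ and $|m(t)-\varepsilon(t)\,\delta\, t|\le Ct^2$.*

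*(ii) If $\kappa<1$, then $|m(t)|\le Ct^2$.*

*Proof.* Let $D_jv$ be the value of $v$ at $\sigma_j=1$ minus its value at $\sigma_j=-1$. Then $\mathcal L_\varepsilon v=\frac12\sum_j(\mathcal L_\varepsilon\sigma_j)D_jv$.

Averaging (3.3) over $\sigma_j$ gives $\mu_j+\delta\varepsilon$. Under reversal of all spins, $\mu_j$ is odd and $D_jv$ is even. Hence, for the uniform average $\langle\cdot\rangle_0$,

$$
\langle\mathcal L_\varepsilon v\rangle_0=\delta\varepsilon\sum_j\langle\sigma_jv\rangle_0=\delta\varepsilon(\kappa-1),\qquad\langle\mathcal L_\varepsilon m\rangle_0=\delta\varepsilon .
$$

The functions $m$, $v$, $\mathcal L_\pm m$ and $\mathcal L_\pm v$ are averages of bounded local functions. They start within $O(N^{-1/2})$ of their means and change by at most $C/N$ per flip. Uniformly in $u\le1$, at most $2uN+O(N^{1/2})$ flips occur before time $u$. With $X(t)=\int_0^t\varepsilon\,du$, we obtain

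$$
\begin{aligned}
a(t)&=\delta(\kappa-1)+O(t)+o(1),\\
m(t)&=\delta X(t)+O(t^2)+o(1),\\
v(t)&=\delta(\kappa-1)X(t)+O(t^2)+o(1).
\end{aligned} \tag{3.7}
$$

If $\kappa>1$ and $t_0$ is small, (3.4) gives $Y(t)\ge\frac12\delta(\kappa-1)t-O(N^{-1/2})$ on $[0,t_0]$. Thus $\varepsilon$ is constant on $[N^{-1/3},t_0]$, and (3.7) gives (i).

If $\kappa<1$ and $t_0$ is small, then $a\le0$ on $[0,t_0]$. Since $\mathcal L_\varepsilon v^2=2Ya+O(1/N)$, (3.5) yields

$$
v(t)^2\le C\int_0^tY_-\,du+o(1)=o(1).
$$

Now (3.7) gives $X(t)=O(t^2)+o(1)$, and (ii) follows. ∎

For $d=1$ we have $\kappa=\tanh2\beta\le1$, so case (i) never occurs in the chain. For $d\ge2$, $\kappa$ increases with $\beta$ from $0$ to $\mathbb E|S|>1$, so there is a unique threshold. On the square lattice it solves $\tanh2\beta+\frac12\tanh4\beta=1$. This gives $\beta\approx0.324$, below the critical value $0.441$.

The equation $\kappa=1$ is familiar as the approximate critical point of Zernike's effective-field theory [14]. Here it is an exact dynamical threshold.

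## 4. Kac Model below the Critical Temperature

Let $\beta>1$, and let $m_\beta$ be the positive solution of $m_\beta=\tanh\beta m_\beta$. Put

$$
f(y,\varepsilon)=\tanh\beta y-y+\delta\varepsilon(1-y\tanh\beta y),\qquad t_*=\int_0^{m_\beta}\frac{dy}{f(y,1)}<\infty .
$$

Let $y_*$ solve $\dot y_*=f(y_*,1)$ with $y_*(0)=0$ up to time $t_*$, and let $y_*=m_\beta$ afterwards.

**Theorem 4.** *Consider the Kac model (2.1) from the random start, with fixed $d\ge1$, $\beta\in(1,\infty)$ and $\delta\in(0,1]$.*

*(i) There is a fair random sign $s$ such that, for every $T$,*

$$
\sup_{t\le T}\frac1N\sum_k|b_k(t)-s\,y_*(t)|\longrightarrow0
$$

*in probability as $R\to\infty$, uniformly in $L\ge2R$.*

*(ii) Suppose $R^d/\log N\to\infty$ and $L/R\to\infty$. There is a constant $C$ such that the total variation distance between the law of $(\sigma(t),\varepsilon(t))$ and $\Pi$ tends to $0$, uniformly in $t\ge C\log N$. For Glauber dynamics, the distance from $\pi$ tends to $1$ whenever $t=o(L/R)$.*

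Because it is uniform in $L$, part (i) also describes the thermodynamic limit at a large fixed range.

### 4.1 Time evolution of the block magnetizations

We first prove (i). Approximating Kac dynamics by a mean-field equation is classical [15]. Here the equation is driven by the actual path of the auxiliary spin:

$$
\dot y=f(y,\varepsilon(t)). \tag{4.1}
$$

This equation preserves $[-1,1]$. Put $F(b,y,\varepsilon)=(1-\delta\varepsilon b)\tanh\beta y-b+\delta\varepsilon$, so that $F(y,y,\varepsilon)=f(y,\varepsilon)$. By (3.3), for any $y$,

$$
\mathcal L_\varepsilon b_k=F(b_k,y,\varepsilon)+\sum_jQ_{kj}(1-\delta\varepsilon\sigma_j)(\mu_j-\tanh\beta y). \tag{4.2}
$$

The martingale $\mathcal M_k(t)=b_k(t)-b_k(0)-\int_0^t\mathcal L_\varepsilon b_k\,du$ has jumps of size $2/z$ and predictable quadratic variation at most $8t/z$.

Take $y(0)=0$, and put $D=N^{-1}\sum_k|b_k-y|$. Equations (2.2) and (4.2) give

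$$
\frac1N\sum_k|\mathcal L_\varepsilon b_k-f(y,\varepsilon)|\le C(D+1/z). \tag{4.3}
$$

Since $\mathbb E\,D(0)\le z^{-1/2}$, the inequalities of Doob and Gronwall give $\mathbb E\sup_{t\le T}D(t)\le Cz^{-1/2}$.

Moreover, $\mathcal L_\varepsilon\mu_j=\beta\,\mathrm{sech}^2(\beta E_j)\,\mathcal L_\varepsilon E_j+O(1/z)$, because $\sum_iJ_{ij}^2\le1/z$. Together with (2.2) and (4.3), this shows that, uniformly on $[0,T]$,

$$
v=\tanh\beta y-y+o(1),\qquad a=(\beta\,\mathrm{sech}^2\beta y-1)\,\varepsilon f(y,\varepsilon)+o(1). \tag{4.4}
$$

It remains to determine $y$. As $|y(t)|\le4t$, there is a small $t_0<t_*$ such that $a\ge\frac12\delta(\beta-1)$ on $[0,t_0]$ with high probability. By (3.4), $\varepsilon$ is then constant from time $o(1)$ to time $t_0$. Put $s=\varepsilon(t_0)$, which is a fair sign by symmetry. We treat the case $s=1$.

We have $y=y_*+o(1)$ on $[0,t_0]$. Fix a small $\eta>0$. By (4.4), $v>0$ while $\frac12y_*(t_0)\le y\le m_\beta-\eta$. Hence no switch occurs after $t_0$ until $y$ reaches $m_\beta-\eta$.

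From then on, whenever $y\ge m_\beta/2$ and $|y-m_\beta|\ge\eta$, the drift $v$ has the sign of $m_\beta-y$ and is bounded away from zero. By (3.5), $\varepsilon$ has this sign too, except on a set of times of measure $o(1)$. Outside that set $y$ moves towards $m_\beta$. Therefore $|y-m_\beta|\le\eta+o(1)$ up to time $T$. Since $\eta$ is arbitrary, (i) follows. ∎

### 4.2 Stability of the ordered state

For the rest of §4 we assume the hypotheses of (ii).

**Lemma 5.** *Fix $T,\theta>0$ and $\delta\in[0,1]$. For large $N$ and any initial state, the following holds with probability at least $1-1/N$. Every solution of (4.1) with $-1\le y(0)\le\min_kb_k(0)$ satisfies $y(t)\le\min_kb_k(t)+\theta$ for $t\le T$. The corresponding statement holds for the maximum.*

*Proof.* For fixed $\theta'\in(0,1)$, the exponential martingale inequality shows that $\max_k\sup_{t\le T}|\mathcal M_k(t)|\le\theta'$, except with probability $2Ne^{-c\theta'^2z}\le1/N$.

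The functions $e_k=y-b_k+\mathcal M_k$ are Lipschitz in time, and $e_k(0)\le0$. Put $\bar e=\max(0,\max_ke_k)$. By (2.2),

$$
\mu_j\ge\tanh\beta y-\beta(\bar e+\theta'+1/z).
$$

If $e_k\ge0$, then also

$$
F(y,y,\varepsilon)-F(b_k,y,\varepsilon)=-(1+\delta\varepsilon\tanh\beta y)(y-b_k)\le2\theta'.
$$

Since $0\le1-\delta\varepsilon\sigma_j\le2$, (4.2) gives $d\bar e/dt\le2\beta\bar e+C(\theta'+1/z)$ almost everywhere. Apply Gronwall's inequality and take $\theta'$ small. The maximum is treated by reversing all signs. ∎

Since $\beta\,\mathrm{sech}^2\beta m_\beta<1$, we can fix $m_1\in(0,m_\beta)$ with

$$
\beta\,\mathrm{sech}^2\beta m_1<1. \tag{4.5}
$$

**Lemma 6.** *There are $m_2>m_1$ and a neighborhood $I$ of $m_\beta$ with the following property. If $b_k(0)\in I$ for all $k$, then with probability $1-O(N^{-1/2})$ we have $\min_kb_k(t)\ge m_2$ for all $t\le\sqrt N$.*

*Proof.* In the variable $x=\Xi(y)=\int_{m_\beta}^y(1-u\tanh\beta u)^{-1}du$, Eq. (4.1) reads

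$$
\dot x=g(x)+\delta\varepsilon(t),\qquad g(\Xi(y))=\frac{\tanh\beta y-y}{1-y\tanh\beta y}.
$$

The auxiliary spin thus cancels from the difference of two solutions.

We have $g(0)=0$ and $g'(0)<0$. Choose $\eta$ so small that $[-3\eta,3\eta]\subset\Xi((m_1,1))$ and $g'\le-c$ on this interval. Put $I=\Xi^{-1}([-\eta,\eta])$ and $m_2=\Xi^{-1}(-3\eta)$, and choose $T$ with $e^{-cT}=1/8$.

Let $x_\pm$ be the solutions with $x_\pm(0)=\pm\eta$. By Lemma 5, on $[0,T]$ all the $b_k$ lie between $\Xi^{-1}(x_-)$ and $\Xi^{-1}(x_+)$, up to an error $\theta\ll\eta$. As long as $|x_\pm|\le3\eta$,

$$
0\le x_+-x_-\le2\eta e^{-ct}.
$$

If in addition $x_+\le-\eta/8$, then all $E_j$ lie in a fixed compact subset of $(0,m_\beta)$. In that case

$$
v=\frac1N\sum_j(\tanh\beta E_j-E_j)+O(1/z)\ge c_\eta>0 .
$$

Likewise, $x_-\ge\eta/8$ implies $v\le-c_\eta$.

By (3.5), with probability $1-O(1/N)$ the times in $[0,T]$ at which $Y\le-c_\eta$ have total length at most $\eta/8$. While $x_+\le-\eta/8$, we have $\dot x_+\ge-1$ at those times and $\dot x_+\ge0$ at all others. Hence $x_+\ge-\eta/4$. In the same way, $x_-\le\eta/4$.

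It follows that $|x_\pm(t)|\le\eta/4+2\eta e^{-ct}$. So the solutions never reach $\pm3\eta$, and $|x_\pm(T)|\le\eta/2$. Thus, with probability $1-O(1/N)$, all $b_k$ stay above $m_2$ on $[0,T]$ and belong to $I$ at time $T$. The lemma follows by iteration. ∎

### 4.3 Equilibrium distribution

Let $\mathcal G=\{\sigma:\min_kb_k\ge m_1\}$. Long-range order in Kac models is known from contour methods [16]. We give a direct proof of the form needed here.

**Lemma 7.** $\pi(\mathcal G)\to1/2$.

*Proof.* We first study a model with smaller couplings. Fix an integer $K\ge3$ with $\beta(1-1/K)^{2d}>1$. Take a cubic array of $n^d$ cells of side $r=\lfloor R/K\rfloor$, indexed by $p\in\{1,\dots,n\}^d$. For sites $i$ and $j$ in cells $p$ and $q$, (2.1) gives

$$
J_{ij}\ge J'_{ij}:=\frac{A_{pq}}z,\qquad A_{pq}=\prod_l\Big(1-\frac{|p_l-q_l|+1}{K}\Big)_+ .
$$

Put $J'_{ij}=0$ for all other pairs. Away from the boundary of the array, $K^{-d}\sum_qA_{pq}=(1-1/K)^{2d}$. We can therefore fix $n$ so that $\beta K^{-d}\sum_{p,q}A_{pq}>n^d$.

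By Stirling's formula, in the model $J'$ the vector $u$ of cell magnetizations has weight $\exp\{r^d(\Psi(u)+o(1))\}$, where

$$
\Psi(u)=\frac{\beta}{2K^d}\sum_{p,q}A_{pq}u_pu_q-\sum_p\int_0^{u_p}\operatorname{artanh}x\,dx .
$$

Small nonzero constant vectors have $\Psi>0$, so $0$ is not a maximizer. If $u$ is a maximizer, then so is $(|u_p|)_p$, and hence

$$
|u_p|=\tanh\Big(\beta K^{-d}\sum_qA_{pq}|u_q|\Big).
$$

Since $A$ is irreducible, no component of $u$ vanishes. Fix one cell $\mathcal C$. By compactness there is $\rho>0$ such that $|u_{\mathcal C}|\ge2\rho$ with probability at least $1-e^{-cz}$ in the model $J'$.

To transfer this bound to $\pi$, represent each coupling by two parallel edges, of strengths $J'$ and $J-J'$. In the Edwards–Sokal coupling, given $\sigma$, an edge of strength $K_e$ is open independently with probability $1-e^{-2\beta K_e}$ if its spins agree, and is closed otherwise. The law of the open edges is stochastically increasing in the strengths [17].

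Let $Z$ count the open $J'$-edges inside $\mathcal C$. In both models, given $\sigma$, it is binomial with the same success probability $p'\asymp1/z$ and with

$$
\tfrac14r^{2d}(1+u_{\mathcal C}^2)-\tfrac12r^d
$$

trials. By Chernoff's bound, the increasing event $Z\ge\frac14p'r^{2d}(1+2\rho^2)$ has probability at least $1-e^{-cz}$ in the model $J'$, and hence in the model $J$. On the other hand, its conditional probability is at most $e^{-cz}$ when $|u_{\mathcal C}|<\rho$. Therefore $\pi(|u_{\mathcal C}|<\rho)\le Ce^{-cz}$.

With high probability, all $N$ translates of $\mathcal C$ thus have magnetization at least $\rho$ in absolute value. The magnetizations of adjacent translates differ by at most $2/r$, so they all have the same sign. Up to a vanishing fraction of its sites, each block is a disjoint union of $K^d$ translates. By symmetry, $\pi(\min_kb_k\ge\rho/2)\to1/2$.

By Lemma 5 with $\delta=0$, Glauber dynamics carries each such configuration into $\mathcal G$ at a fixed time with high probability. Stationarity gives $\pi(\mathcal G)\ge\frac12-o(1)$, and symmetry gives $\pi(\mathcal G)\le\frac12$. ∎

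### 4.4 Convergence in total variation

As in studies of mixing within a phase [12, 18], we compare with a chain that has only one phase. Let $U(b)=b^2/2$ for $b\ge m_1$ and $U(b)=m_1b-m_1^2/2$ for $b\le m_1$. Define

$$
\tilde\pi(\sigma)\propto\exp\Big(\beta\sum_kU(b_k)\Big).
$$

Then $\tilde\pi(\cdot\,|\,\mathcal G)=\pi(\cdot\,|\,\mathcal G)$. Under $\tilde\pi$, the conditional mean of $\sigma_j$ given the other spins is $\tanh\beta\tilde E_j$, where

$$
\tilde E_j=\sum_kQ_{kj}\,\frac12\int_{-1}^1U'\big(b_k+(u-\sigma_j)Q_{kj}\big)\,du .
$$

The *modified chain* is defined by (3.1) and (3.2) with $\tilde E_j$ in place of $E_j$. Its stationary distribution is $\tilde\Pi=\tilde\pi/2$. All its rates agree with the original ones when $\min_kb_k\ge m_1+2/z$.

**Lemma 8.** *There is a constant $C$ such that, from any state, the modified chain is within $o(1)$ of $\tilde\Pi$ in total variation at time $C\log N$.*

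*Proof.* Write $\langle\cdot\rangle$ for the average under $\tilde\pi$. Put $\mathcal E_0(\phi)=\sum_j\langle\mathrm{Var}_j\phi\rangle$, where $\mathrm{Var}_j$ is the conditional variance in spin $j$.

We use a theorem of Marton [19]. Suppose that all one-site conditional probabilities of a measure are at least $\alpha>0$. Suppose also that flipping spin $i$ changes the conditional law of spin $j$ by at most $A_{ij}$ in total variation, where $\|A\|_{2\to2}\le\theta<1$. Then

$$
\mathrm{Ent}(\phi^2)\le C(\alpha,\theta)\,\mathcal E_0(\phi). \tag{4.6}
$$

Since $U'(b)=\max(b,m_1)$, we have $m_1\le\tilde E_j\le1$ and $|\nabla_i\tilde E_j|\le2J_{ij}$. The theorem therefore applies to $\tilde\pi$, with $A_{ij}=\beta\,\mathrm{sech}^2(\beta m_1)J_{ij}$, by (4.5). Linearizing (4.6) also gives the Poincaré inequality $\mathrm{Var}\,\phi\le C\mathcal E_0(\phi)$.

We next show that switching is frequent enough in equilibrium. Let $M=\sum_j\sigma_j$ and $V=\sum_j(\tanh\beta\tilde E_j-\sigma_j)$. Then $\langle V\rangle=0$ and $|\nabla_jV|\le C$. The Poincaré inequality, applied to $M$, $V$ and $V^2$, gives

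$$
\mathrm{Var}\,M\le CN,\qquad\langle V^2\rangle\le CN,\qquad\langle V^4\rangle\le CN^2.
$$

Also $-\langle VM\rangle=\mathcal E_0(M)\ge cN$, so $\langle V^2\rangle\ge cN$ by the Cauchy–Schwarz inequality. The Paley–Zygmund inequality now gives $\tilde\pi(|V|\ge1)\ge c$. Averaging $\langle h\rangle^2\le2h^2+2(h-\langle h\rangle)^2$ over this event, we obtain for every function $h$

$$
\langle h^2\rangle\le C\big(\mathcal E_0(h)+\langle|V|h^2\rangle\big). \tag{4.7}
$$

For $\phi\ge0$ on the extended state space, put $\phi_\pm=\phi(\cdot,\pm1)$. By SDBC, the Dirichlet form of the modified chain is

$$
\mathcal E(\phi)=\tfrac12\mathcal E_0(\phi_+)+\tfrac12\mathcal E_0(\phi_-)+\tfrac\delta4\langle|V|(\phi_+-\phi_-)^2\rangle .
$$

The chain rule for entropy and the two-point logarithmic Sobolev inequality give

$$
\mathrm{Ent}_{\tilde\Pi}(\phi^2)\le\tfrac12\mathrm{Ent}(\phi_+^2)+\tfrac12\mathrm{Ent}(\phi_-^2)+\tfrac12\langle(\phi_+-\phi_-)^2\rangle .
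$$

By (4.6) and (4.7), the right side is at most $C\mathcal E(\phi)$.

Let $p_t$ be the density of the chain with respect to $\tilde\Pi$. The inequality $\log x\le2(\sqrt x-1)$ gives $\frac d{dt}\mathrm{Ent}_{\tilde\Pi}(p_t)\le-2\mathcal E(\sqrt{p_t})$, without any need for reversibility. The initial entropy is at most $CN$, so the entropy at time $t$ is at most $CNe^{-ct}$. Pinsker's inequality completes the proof. ∎

*Proof of Theorem 4 (ii).* Hoeffding's inequality gives $\max_k|b_k(0)|=o(1)$. By Lemma 5, the Lipschitz dependence of (4.1) on its initial value, and §4.1, with high probability $s\,b_k(t_*)\in I$ for all $k$.

Consider a state with all $b_k\in I$. By Lemma 6, the original and modified chains started there can be coupled so that, with high probability, they coincide and stay in $\mathcal G$ for a time $C\log N$. Lemma 8 then shows that $\tilde\pi(\mathcal G)\to1$, and that the original chain ends within $o(1)$ of $\Pi(\cdot\,|\,\mathcal G)$.

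The two signs are equally likely. Hence the law at time $t_*+C\log N$ is within $o(1)$ of $\Pi(\cdot\,|\,\mathcal G\cup-\mathcal G)$, and so within $o(1)$ of $\Pi$ by Lemma 7. This distance does not increase at later times.

Finally, $|m|\ge m_1$ on $\mathcal G\cup-\mathcal G$. The statement about Glauber dynamics therefore follows from Proposition 1 and Lemma 7. ∎

## 5. Nearest-Neighbor Model in High Dimensions

At very low temperature, complete ordering does not require a range that grows with $N$.

**Theorem 9.** *There is $d_0$ with the following property. Consider the nearest-neighbor model from the random start, with fixed $d\ge d_0$, $\delta=1$ and $\log N\le\beta\le\infty$. Let $\tau$ be the first time at which all spins agree. Then $\tau-\frac12\log N$ is bounded in probability as $L\to\infty$, and the law of $\sigma(\log N)$ is within $o(1)$ of $\pi$ in total variation. For Glauber dynamics, the distance from $\pi$ tends to $1$ whenever $t=o(L)$.*

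### 5.1 Reduction to a growth process

For $\beta\ge\log N$, each Edwards–Sokal edge is closed with probability at most $2e^{-2\beta}$ [17]. Thus $\pi$ concentrates on the two ground states, and the last assertion follows from Proposition 1.

The total difference between the rates at $\beta$ and at $\infty$ is $O(Ne^{-4\beta})$. The two processes can therefore be coupled up to time $\log N$ with high probability, and we may take $\beta=\infty$.

Give each site two independent Poisson clocks of rate one. At a ring of the first clock, $\sigma_j$ is set to $\varepsilon$ if $\varepsilon E_j\ge0$. At a ring of the second, it is set to $\varepsilon$ if $\varepsilon E_j>0$. This realizes (3.1). Furthermore,

$$
\frac{Nv}2=\#\{j:\sigma_j=-1\}-B(\sigma),\qquad B=\#\{j:E_j<0\}+\tfrac12\#\{j:E_j=0\}, \tag{5.1}
$$

and $B$ is a decreasing function of $\sigma$.

Put $t_1=N^{-1/3}$. Obtain $\zeta(0)$ from $\sigma(0)$ by setting to $-1$ every site at which a clock rings before $t_1$. The spins of $\zeta(0)$ are independent and equal $+1$ with probability $\frac12-o(1)$. Let $\zeta(t)$ evolve with $\varepsilon$ fixed at $+1$, using the clocks after $t_1$.

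The process $\zeta$ is increasing in time. As long as the true auxiliary spin has been $+1$ since $t_1$, monotonicity gives

$$
\sigma(t_1+t)\ge\zeta(t). \tag{5.2}
$$

By (5.1), we must show that $B(\zeta)$ stays below the number of negative spins of $\sigma$.

### 5.2 Decay of the unfavorable local fields

In this subsection, $c$ denotes positive absolute constants.

**Lemma 10.** *For $d\ge d_0$, the following hold as $L\to\infty$.*

*(i) There is a continuous function $\psi$ such that $\mathbb E\,B(\zeta(t))/N\le\psi(t)+o(1)$ and $\psi(t)<\frac12e^{-2t}$ for $0<t\le1$.*

*(ii) For large $L$, $\mathbb P\big(E_0(\zeta(t))\le0\big)\le\frac14e^{-4t}$ for $1\le t\le\log N$.*

*Proof of (i).* Define $\hat\zeta(t)\le\zeta(t)$ by setting to $+1$ only those sites $j$ of $\zeta(0)$ that have $E_j(\zeta(0))\ge0$ and a ring of the first clock by time $t$. Let $\psi(t)=\mathbb E\,B(\hat\zeta(t))/N$, computed with exactly fair initial spins. This is a local expectation, so the initial bias $o(1)$ changes it by $o(1)$.

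Let $\mathcal A$ be the set of neighbors $j$ of the origin with $E_j(\zeta(0))\ge0$. A neighbor belongs to $\mathcal A$ if its other $2d-1$ neighbors have a positive sum, an event of probability $1/2$. Each initial spin enters at most two of these $2d$ events.

Finner's inequality [20] states that $\mathbb E\prod_i\phi_i\le\prod_i(\mathbb E\phi_i^2)^{1/2}$ for nonnegative functions of independent variables, provided each variable enters at most two of them. It gives

$$
\mathbb P(|\mathcal A|<d/2)\le e^{d/4}\,\mathbb E\,e^{-|\mathcal A|/2}\le\Big(e^{1/4}\,\frac{1+e^{-1}}2\Big)^d\le0.88^d. \tag{5.3}
$$

Given $\mathcal A$, the neighbors of the origin have independent spins in $\hat\zeta(t)$. Their means are $u=1-e^{-t}$ on $\mathcal A$ and zero elsewhere. Let $S$ be their sum, and put $\chi(u)=\mathbb P(S<0\,|\,\mathcal A)+\frac12\mathbb P(S=0\,|\,\mathcal A)$. Then $\psi(t)=\mathbb E\,\chi(u)$ and $\chi(u)\le\chi(0)=\frac12$. For $|\mathcal A|\ge d/2$, Hoeffding's inequality gives

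$$
\mathbb P(S\le0\,|\,\mathcal A)\le e^{-du^2/16}. \tag{5.4}
$$

If $u\ge8/\sqrt d$, we conclude that $\psi(t)\le e^{-4}+0.88^d<\frac12e^{-2}$ for large $d$.

If $u\le8/\sqrt d$, let $S'$ be the sum $S$ with one spin of $\mathcal A$ omitted. Then

$$
-\chi'(u)=\frac{|\mathcal A|}4\,\mathbb P(|S'|=1\,|\,\mathcal A).
$$

The likelihood ratio with respect to fair spins is a product of factors $1+u\sigma_j$. Fair spins conditioned on $S'=1$ have nonnegative means. Jensen's inequality therefore gives

$$
\mathbb P(S'=1\,|\,\mathcal A)\ge(1-u^2)^d\,\mathbb P_{\rm fair}(S'=1)\ge c/\sqrt d .
$$

Together with (5.3) and $u\ge t/2$, this yields $\psi(t)\le\frac12-c\sqrt d\,t<\frac12e^{-2t}$ for large $d$.

*Proof of (ii).* Call a site $j$ *slow* if $E_j(\hat\zeta(1))\le0$. By (5.3) and (5.4), this has probability at most $\rho=e^{-cd}$ for large $d$ and $L$. These events are independent for sites at mutual graph distance at least five. They are also independent of the clocks after time $1$. A site that is not slow has a positive field in $\zeta$ at all times $t\ge1$.

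An *orientation* is a choice of one unit vector from each pair $\pm\mathbf e_i$. Fix one, and suppose that $x_0$ is negative at time $t$. We construct a path backwards in time.

Look for the last ring of the first clock at $x_0$ in $(1,t]$, and stop if there is none. If there is one, $x_0$ had a strictly negative field at that moment. It is therefore slow, and more than $d$ of its neighbors were negative. One of these, $x_1$, lies in a direction of the orientation. Repeat the construction from $x_1$ at the time of that ring.

The result is an oriented path $x_0,\dots,x_n$ whose first $n$ sites are slow and whose $n+1$ backward waiting times cover $(1,t]$. For a prescribed path, the condition on the clocks has probability at most

$$
\mathbb P(\mathrm{Poisson}(t-1)\le n)\le2^ne^{-(t-1)/2}. \tag{5.5}
$$

Now suppose $E_0(\zeta(t))\le0$. The origin is slow and has at least $d$ negative neighbors. Among them are eight on distinct axes, say $s_l\mathbf e_{i_l}$ for $l=1,\dots,8$. Start path $l$ at $s_l\mathbf e_{i_l}$. For its orientation, take $s_l\mathbf e_{i_l}$, the vectors $-s_k\mathbf e_{i_k}$ with $k\ne l$, and the positive direction on the remaining axes. The coordinate $s_lx_{i_l}$ is positive on path $l$ and nonpositive on the other seven. Hence the paths are disjoint, provided they have fewer than $\lfloor L/4\rfloor$ steps.

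A prescribed oriented path of $n\le L/4$ sites is slow with probability at most $\rho^{n/5}$. The probability that one of our paths reaches $\lfloor L/4\rfloor$ steps is thus at most $(2d)^{L/4+1}\rho^{L/20-1}\le e^{-L}$.

Otherwise, let $n$ be the total number of steps. Considering either the origin or the longest path, we bound the probability of the required slow sites by $\min(\rho,\rho^{n/40})\le\rho^{1/2+n/80}$. Since the paths are disjoint, the bounds (5.5) multiply. Summing over starting points and paths gives

$$
\mathbb P\big(E_0(\zeta(t))\le0\big)\le(2d)^8\rho^{1/2}e^{-4(t-1)}\Big(\sum_{n\ge0}(2d\rho^{1/80})^n\Big)^8+e^{-L}.
$$

For large $d$, and then large $L$, this is at most $\frac14e^{-4t}$ for all $t\le\log N$. ∎

### 5.3 Proof of Theorem 9

By Theorem 3, with high probability $\varepsilon$ is constant on $[t_1,t_0]$. By symmetry it suffices to treat the event that its value there is $+1$.

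Let $N_0(t)$ count the initially negative sites at which no clock rings before time $t$. These sites are still negative at time $t$, and $N_0(t)$ is binomial with mean $\frac12Ne^{-2t}$. By (5.1), (5.2) and Lemma 2, there is no further switch if

$$
B(\zeta(t))\le N_0(t_1+t)\quad\text{for all }t\ge t_0/2. \tag{5.6}
$$

Both sides of (5.6) are nonincreasing in $t$. We verify it in three ranges, for a large fixed integer $T$.

*The range $t\le T$.* At a fixed time, $\zeta_j(t)$ is determined by the clocks and initial spins within a bounded distance of $j$, up to an arbitrarily small probability. Hence $B(\zeta(t))/N$ concentrates around its mean, as does $N_0(t_1+t)/N$. Lemma 10 gives a uniform positive gap between these means on $[t_0/2,T]$. Applying this on a sufficiently fine finite grid proves (5.6) in this range with high probability.

*The range $T\le t\le n_1=\lfloor\frac13\log N\rfloor$.* For an integer $n$ in this range, Lemma 10 (ii) and Markov's inequality give

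$$
\mathbb P\big(B(\zeta(n))>Ne^{-2n}/100\big)\le25e^{-2n}.
$$

The mean of $N_0(t_1+n+1)$ is at least $Ne^{-2n}/16\ge N^{1/3}/16$. With high probability this count therefore exceeds $Ne^{-2n}/100$ for all these $n$. Thus (5.6) fails in this range with probability at most $Ce^{-2T}+o(1)$.

*The range $t\ge n_1$.* The expected number of sites with nonpositive field in $\zeta(n_1)$ is $O(N^{-1/3})$. With high probability, $B=0$ from then on.

Letting $L\to\infty$ and then $T\to\infty$ proves that (5.6) holds with high probability.

The probability $q(t)=\mathbb P(\zeta_0(t)=-1)$ satisfies $\dot q\le-2q+2\,\mathbb P(E_0(\zeta(t))\le0)$. Lemma 10 (ii) gives $q(t)\le Ce^{-2t}$ for $t\le\log N$. By (5.2), for fixed $x>0$,

$$
\mathbb P(\tau>\tfrac12\log N+x)\le Ce^{-2x}+o(1).
$$

At time $\frac12\log N-x$, there are sites of both initial signs at which no clock has rung, except with probability at most $2\exp(-e^{2x}/2)$. This gives the matching lower bound on $\tau$.

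At $\beta=\infty$ the spins never leave a ground state, and the two ground states are equally likely by symmetry. The statement on total variation follows. ∎

## 6. Summary and Discussion

We have given an analytic description of the Sakai–Hukushima dynamics with the TCV rate after a random start. The mechanism rests on one property of that rate: every switch increases $\varepsilon v$, and no switch occurs while $\varepsilon v\ge0$. When the disordered state is unstable, the auxiliary spin locks and acts as a uniform field. In the Kac model, the same rule releases it when the magnetization reaches $\pm m_\beta$, so the field needs no tuning or schedule.

The choice of switching rate matters. The exactly solved rate of [6] is of order $N$ in a typical disordered state, for both values of $\varepsilon$, so it cannot lock there. That rate only rescales time in the equation for the magnetization. In the regimes of Theorems 4 and 9, the TCV rate replaces an equilibration time of order at least $L/R$ by one of order at most $\log N$. One can also avoid domains by choosing a biased initial state. Here the bias is produced by a symmetric dynamics whose stationary spin distribution is exactly $\pi$.

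All our results concern the random start. They say nothing about the worst-case mixing time or the equilibrium dynamical exponent. For the square and cubic nearest-neighbor lattices we have proved only the initial symmetry breaking of Theorem 3. Whether the lock lasts long enough to order these lattices at a fixed low temperature remains open.

## References

1. K. S. Turitsyn, M. Chertkov and M. Vucelja, Physica D **240** (2011) 410.
2. H. C. M. Fernandes and M. Weigel, Comput. Phys. Commun. **182** (2011) 1856.
3. J. Bierkens and G. Roberts, Ann. Appl. Probab. **27** (2017) 846.
4. C. Monthus, arXiv:2106.09429.
5. M. Vucelja, Am. J. Phys. **84** (2016) 958.
6. Y. Sakai and K. Hukushima, J. Phys. Soc. Jpn. **82** (2013) 064003.
7. A. J. Bray, Adv. Phys. **43** (1994) 357.
8. V. Spirin, P. L. Krapivsky and S. Redner, Phys. Rev. E **65** (2001) 016119.
9. L. R. Fontes, R. H. Schonmann and V. Sidoravicius, Commun. Math. Phys. **228** (2002) 495.
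10. R. Morris, Probab. Theory Relat. Fields **149** (2011) 417.
11. R. Gheissari and A. Sly, arXiv:2605.08052.
12. R. Gheissari and A. Sinclair, arXiv:2106.11296.
13. G. Tartero, S. Shiratani and W. Krauth, arXiv:2603.16855.
14. F. Zernike, Physica **7** (1940) 565; R. Honmura and T. Kaneyoshi, J. Phys. C **12** (1979) 3979.
15. A. De Masi, E. Orlandi, E. Presutti and L. Triolo, Nonlinearity **7** (1994) 633.
16. M. Cassandro and E. Presutti, Markov Process. Relat. Fields **2** (1996) 241; A. Bovier and M. Zahradník, J. Stat. Phys. **87** (1997) 311.
17. G. Grimmett, *The Random-Cluster Model* (Springer, 2006), Chaps. 1 and 3.
18. D. A. Levin, M. J. Luczak and Y. Peres, Probab. Theory Relat. Fields **146** (2010) 223; V. Paliy and Y. Sohn, arXiv:2610.23777.
19. K. Marton, Combin. Probab. Comput. **28** (2019) 919; see Theorem 2 and Lemma 1 of arXiv:1507.02803.
20. H. Finner, Ann. Probab. **20** (1992) 1893.
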